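# Tight Bounds on Dynamic Programming for the TSP with Relaxed Supnick Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric matrix is a relaxed Supnick matrix if $c_{ik}+c_{jl}\le c_{il}+c_{jk}$ whenever $i<j<k<l$. We show that the smallest $(\min,+)$ recursion that solves the travelling salesman problem (TSP) on all such $n\times n$ matrices has size $2^{\Theta(\sqrt{n\log n})}$. The lower bound uses no complexity assumption. The upper bound comes from a new exponential neighborhood, which can be searched in the same time. We also settle the status of the TSP with *strong* relaxed Supnick matrices, left open by Deineko, Klinz and Woeginger. This problem is NP-hard, but it has a pseudo-polynomial algorithm for integer entries and a fully polynomial approximation scheme for metric instances.

## 1 Introduction.

An instance of the symmetric TSP is a symmetric $n\times n$ matrix $C=(c_{ij})$. The task is to find a shortest tour through the cities $1,\dots,n$, and we denote its length by $\mathrm{opt}(C)$. Many special cases are solved in two steps. Inequalities on $C$ confine an optimal tour to a fixed set of tours, called a neighborhood, and a dynamic programming recursion then searches this set.

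Deineko, Klinz and Woeginger [5] applied this method to all four-point conditions. One condition resisted it. For $i<j<k<l$ put
$$\Delta(i,j,k,l)=c_{il}+c_{jk}-c_{ik}-c_{jl}.$$
The matrix $C$ is a *relaxed Supnick matrix* (RS-matrix) if all these numbers are nonnegative, and the corresponding problem is the RS-TSP. An RS-matrix is *strong* if, in addition,
$$\Delta(i,j,k,l)\ge\Delta(j,k,l,m)\qquad\text{for all } i<j<k<l<m. \tag{1}$$
This is a rearrangement of [5, Definition 5.2]. Polynomial algorithms are given in [5] for subclasses of the strong RS-matrices, and the complexity of both full classes is left open.

Deineko and Tiskin [6] proved that the RS-TSP is NP-hard; see also [4]. This does not tell us how much the condition helps. For the general TSP, two recent preprints [13, 14] announce running times $2^{o(n)}$, the randomized bound in [13] being $2^{O(n\log\log n/(\log n)^{1/8})}$. We know of no earlier bound $2^{O(n^{1-\varepsilon})}$ for the RS-TSP, and of no resolution of the strong case.

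We determine how far the two-step method can go. A *$(\min,+)$ recursion* is a circuit whose inputs are matrix entries and real constants, and whose other nodes compute the minimum or the sum of two earlier nodes. Its *size* is the number of nodes. Examples are the Bellman–Held–Karp recursion, the recursion for pyramidal tours, and the recursion for relaxed Kalmanson matrices in [5]. Table 1 lists our results.

| Matrices | Lower bound | Upper bound |
|---|---|---|
| RS | $(\min,+)$ recursions need size $2^{\Omega(\sqrt{n\log n})}$ (Prop. 2.4) | a recursion of size $2^{O(\sqrt{n\log n})}$ (Prop. 3.4) |
| strong RS | NP-hard (Cor. 4.1) | pseudo-polynomial time; approximation scheme for metrics (Cor. 4.2) |

Table 1: Bounds for the TSP with relaxed Supnick matrices.

For unrestricted algorithms we obtain a reduction: time $2^{o(\sqrt{n\log n})}$ for the RS-TSP would give time $2^{o(N+M)}$ for satisfiability with $N$ variables and $M$ clauses of arbitrary length. We do not assume the Exponential Time Hypothesis, which the announcements [13, 14] call into question.

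**Outline of the paper.** Section 2 proves the lower bound, and Section 3 gives the matching neighborhood. Section 4 treats strong RS-matrices.

**Notations.** Intervals consist of integers. An edge is written as $(a,b)$ with $a<b$; it *starts* at $a$ and *ends* at $b$. Two edges $(i,l)$ and $(j,k)$ are *nested* if $i<j<k<l$. To *unnest* them is to replace them by $(i,k)$ and $(j,l)$. Thus $C$ is an RS-matrix exactly when unnesting never increases length. Logarithms are to base 2.

## 2 Lower Bound for Relaxed Supnick Matrices.

**2.1** We first show that it is enough to specify part of the matrix. Call a weighted graph on the cities *closed* if unnesting any two nested edges gives two edges of the graph of no greater total weight. The following argument is an instance of partial minimization of submodular functions [12].

**Proposition 2.1.** *Let $G$ be a closed graph with at least one edge and with integer weights $w$, where $|w|\le H$ for an integer $H$. In polynomial time one can compute an integer RS-matrix with entries of absolute value $O(nH)$ that equals $w$ on the edges of $G$ and is at least $H$ on all other pairs.*

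*Proof.* For $a<b$ put
$$c_{ab}=\min_{(a',b')\in G}\bigl\{w(a',b')+2H(|a-a'|+|b-b'|)\bigr\}.$$
Only the RS-condition needs proof. Let $i<j<k<l$, and let the minima for $c_{il}$ and $c_{jk}$ be attained at the edges $e$ and $f$. Consider their coordinatewise minimum $e\wedge f$ and maximum $e\vee f$. These are either $e$ and $f$ themselves or the result of unnesting them, so they are edges of no greater total weight.

Use $e\wedge f$ to bound $c_{ik}$, and $e\vee f$ to bound $c_{jl}$. In each coordinate two numbers are now matched to two numbers in sorted order, which minimizes the sum of distances. Hence $c_{ik}+c_{jl}\le c_{il}+c_{jk}$. ∎

**2.2** Let $\Phi$ be a formula in conjunctive normal form with $M\ge1$ clauses. Let its variables be divided into $R$ groups of $\kappa$ variables each. Put
$$K=2^\kappa,\qquad m=2M+2,\qquad L=m+K-1.$$
We write a truth assignment as $z=(z_1,\dots,z_R)$ with $0\le z_r<K$. The value $z_r$ *satisfies* a clause if it makes one of the clause's literals from group $r$ true.

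We construct a graph $G$ in which $m$ parallel strands pass through $R$ stages. In stage $r$ the strands are shifted sideways by $z_r$ places, and two designated strands can be exchanged at no cost if $z_r$ satisfies their clause. A stage therefore stores $\kappa$ bits in only four levels. This is the source of the logarithm in the bound.

*Cities.* The cities are arranged in levels and numbered level by level. The first and the last level have $m/2$ cities each. Between them lie the stages $1,\dots,R$, each consisting of the four levels
$$x_1,\dots,x_m;\qquad u_1,\dots,u_{3L};\qquad v_1,\dots,v_{3L};\qquad y_1,\dots,y_m.$$
So $n=O(R(M+K))$. *Cell* $i$ of a stage consists of the cities $u_k,v_k$ with $3i-2\le k\le 3i$. The cities $u_{3i}$ and $v_{3i-2}$ are *ports*. For $1<i<L$, so are $u_{3i-2}$ and $v_{3i}$.

*Edges.* There are three kinds of edges.

- *Forced edges.* The $t$-th city of the first level is joined to $x_{2t-1},x_{2t}$ of stage 1. The $t$-th city of the last level is joined to $y_{2t-1},y_{2t}$ of stage $R$. City $y_s$ of stage $r<R$ is joined to $x_s$ of stage $r+1$. In each stage, $u_k$ is joined to $v_k$.
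- *Ladder edges.* For $1\le k<3L$, each stage has the edge $(u_k,v_{k+1})$. If $3\nmid k$, it also has $(u_{k+1},v_k)$.
- *Port edges.* In each stage, every $x_s$ is joined to every port $u_k$, and every $y_s$ to every port $v_k$.

*Weights.* Fix a stage $r$. Put $e(2j,2j+\zeta)=1$ if the value $\zeta\in[0,K-1]$ of group $r$ does not satisfy clause $j$. Put $e(s,i)=0$ for all other pairs, and let
$$\mu(s,i)=\sum_{s'\ge s}\ \sum_{i'<i}e(s',i').$$
For $0\le \zeta<K$ let
$$\varphi(\zeta)=\mu(1,\zeta+1)+\mu(m,L)+\mu(1,1)+\mu(m,\zeta+m)+2\sum_{s=2}^{m-1}\mu(s,\zeta+s).$$
Then $0\le\varphi(\zeta)\le 2mMK$. Put $\Gamma=6mMK+1$ and $\Lambda=2\Gamma R+1$.

A port edge between $x_s$ or $y_s$ and cell $i$ has weight $\mu(s,i)$. The port edges at $u_{3i}$ carry an additional *surcharge*, which is $\Gamma-\varphi(i-1)$ for $i\le K$ and $\Gamma$ for $i>K$. For $i\le K$ we call these edges *selectors of value $i-1$*. Ladder edges have weight $0$, and forced edges have weight $-\Lambda$.

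The graph $G$ is closed. Indeed, all edges join consecutive levels, so two nested edges join the same two levels. No forced edge belongs to a nested pair. Two nested ladder edges unnest to two forced edges. Unnesting two port edges preserves the total surcharge and decreases the $\mu$-weight by a sum of values of $e$.

Call a tour *regular* if it lies in $G$ and contains all forced edges. Its *cost* is the total weight of its port edges. It *encodes* $z$ if in each stage $r$ it has exactly one selector, and this selector has value $z_r$.

**Proposition 2.2.** *Every regular tour has cost at least $2\Gamma R$. If equality holds, the tour encodes an assignment that satisfies $\Phi$. Conversely, every satisfying assignment is encoded by a regular tour of cost $2\Gamma R$.*

*Proof.* Consider one stage of a regular tour. The cells act as the diamonds of Papadimitriou and Steiglitz [11]. Each of $u_{3i-1}$ and $v_{3i-1}$ uses exactly one of its two ladder edges. Two of the four combinations close a cycle of length four. The other two traverse cell $i$ as
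$$u_{3i-2},v_{3i-2},u_{3i-1},v_{3i-1},u_{3i},v_{3i}\qquad\text{or}\qquad v_{3i-2},u_{3i-2},v_{3i-1},u_{3i-1},v_{3i},u_{3i}.$$
We call the cell *straight* in the first case and *turned* in the second.

Both ends of a straight cell must continue along port edges, so cells $1$ and $L$ are turned. Consecutive turned cells may be linked by the edge $(u_{3i},v_{3i+1})$. A maximal linked sequence of turned cells is a *chain*, and a *lane* is a straight cell or a chain. Each lane is a path with one port edge to the $x$-level and one to the $y$-level. Every $x_s$ and every $y_s$ has exactly one port edge, so there are exactly $m$ lanes. In particular, cells $1$ and $L$ lie in different chains.

Each chain pays one surcharge, and straight cells pay none. With three or more chains, the stage costs at least $3(\Gamma-2mMK)>2\Gamma$.

Suppose that there are two chains. They occupy the cells $[1,\zeta+1]$ and $[\zeta+m,L]$ for some $\zeta\in[0,K-1]$. Number the lanes from left to right, so that lane $s$ is cell $\zeta+s$ for $1<s<m$. The stage has exactly one selector, of value $\zeta$, and its surcharges total $2\Gamma-\varphi(\zeta)$.

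Let $i_1<\dots<i_m$ be the cells that contain the $u$-ends of the lanes, and let $x_s$ be joined to lane $\pi(s)$. Then
$$\sum_s\mu(s,i_{\pi(s)})=\sum_{s',i'}e(s',i')\,\bigl|\{s\le s': i_{\pi(s)}>i'\}\bigr|. \tag{2}$$
The identity permutation minimizes every cardinality on the right. The same holds for the permutation that joins the cities $y_s$ to the $v$-ends. If both permutations are the identity, the $\mu$-weights total $\varphi(\zeta)$. So the stage costs at least $2\Gamma$, which proves the first claim.

Suppose that the stage costs exactly $2\Gamma$ and that $\zeta$ does not satisfy clause $j$. The cardinality in (2) for $(s',i')=(2j,2j+\zeta)$ must then be zero, as it is for the identity. Hence both permutations map $[1,2j]$ to itself. If this happened in every stage, no tour edge would leave the set consisting of the cities $x_s,y_s$ with $s\le2j$, the first $2j$ lanes of each stage, and the first $j$ cities of the first and last levels. This is impossible, and the second claim follows.

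Now let $z$ satisfy $\Phi$. In stage $r$ take the lanes with $\zeta=z_r$ and the identity permutations. This gives $M+1$ cycles of total cost $2\Gamma R$, where cycle $t$ uses the lanes $2t-1$ and $2t$. For each $j=1,\dots,M$, choose one stage $r$ such that $z_r$ satisfies clause $j$, and exchange the ports joined to $x_{2j}$ and $x_{2j+1}$ in that stage. This merges cycle $j+1$ with the preceding ones and changes the cost by $e(2j,2j+z_r)=0$. ∎

For an arbitrary assignment $z$, let $G^z$ be obtained from $G$ by adding $1$, in each stage $r$, to the weight of every selector whose value is not $z_r$. Only surcharges change, so $G^z$ is closed.

Apply Proposition 2.1 to $G$ and to all $G^z$, with a common polynomially bounded $H\ge\Lambda$. Then add one polynomially bounded constant to all off-diagonal entries of all these matrices, so that the entries become positive and the triangle inequalities become strict. Denote the resulting metric RS-matrices by $C$ and $C^z$.

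**Proposition 2.3.** *There is a number $B$, computable in polynomial time, with the following properties.*

*(a) $\mathrm{opt}(C)\ge B$, with equality if and only if $\Phi$ is satisfiable.*

*(b) $\mathrm{opt}(C^z)\ge B$, with equality if and only if $z$ satisfies $\Phi$. In that case every optimal tour for $C^z$ lies in $G$, encodes $z$, and has length $B$ in $C$.*

*Proof.* The added constant shifts all tour lengths equally, so we may ignore it. Let $f$ be the number of forced edges, and put $B=2\Gamma R-f\Lambda$. A tour that misses a forced edge or leaves $G$ has length at least $\Lambda-f\Lambda>B$ in each of the matrices. For regular tours, apply Proposition 2.2. ∎

**Corollary 2.1.** *Satisfiability with $N\ge2$ variables and $M$ clauses reduces in polynomial time to the metric RS-TSP with $O(N(N+M)/\log N)$ cities and polynomially bounded integer entries. Hence a $2^{o(\sqrt{n\log n})}$ time algorithm for such instances would decide satisfiability in time $2^{o(N+M)}$.*

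*Proof.* Take $\kappa=\lceil\log N\rceil$ and $R=\lceil N/\kappa\rceil$, filling the last group with dummy variables. For the second statement, first add $M$ dummy variables. ∎

The number of cities can be raised to any larger value. Replace the last city by cities $w_1,\dots,w_t$, $t\ge2$, with forced edges $(y_{m-1},w_1)$, $(y_m,w_2)$, $(w_{t-1},w_t)$ and all $(w_i,w_{i+2})$. These edges form a path from $y_{m-1}$ to $y_m$ and belong to no nested pair, so Propositions 2.2 and 2.3 remain valid.

**2.3** We now prove the unconditional bound. The decomposition of a circuit used below goes back to Jerrum and Snir [10]. Formulas built on expanders were combined with such decompositions in [3]. The recursion is not required to search a set of tours: it only has to return the correct value on metric RS-matrices.

**Proposition 2.4.** *Every $(\min,+)$ recursion that computes $\mathrm{opt}(C)$ for all metric $n\times n$ RS-matrices $C$ has size $2^{\Omega(\sqrt{n\log n})}$.*

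*Proof.* There is a constant $\alpha>0$ such that, for every large even $R$, some cubic graph $X$ on $R$ vertices has at least $\alpha|I|$ edges leaving each vertex set $I$ with $|I|\le R/2$ [2]. Put $\beta=\lfloor(\log R)/3\rfloor$.

Give each vertex of $X$ a group of $\kappa=3\beta$ variables, consisting of one word of $\beta$ bits for each incident edge. Let $\Phi$ state that the two words of every edge are equal. This takes $M=3\beta R$ clauses, and there are $2^{3\beta R/2}$ satisfying assignments. Since $K\le R$, the construction has $O(R^2\log R)$ cities. Given a large $n$, we can therefore choose $R=\Theta(\sqrt{n/\log n})$ and pad to exactly $n$ cities.

Define the *terms* of a node inductively. An input is its own only term. A minimum node has the terms of both its arguments. A sum node has all sums of one term of each argument. Terms are affine functions of the matrix in which the entries have nonnegative integer coefficients, and each node computes the minimum of its terms.

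*Step 1: every satisfying assignment $z$ gives a term.* The RS-matrices form a convex cone with nonempty interior, because $c_{ab}=(b-a)^2$ satisfies all the inequalities strictly. So arbitrarily close to $C^z$ there is a nonempty open set of metric RS-matrices that all have the same unique optimal tour $T_z$. If the set is close enough, $T_z$ is optimal for $C^z$ as well.

On this open set, the minimum of the finitely many terms of the output equals the length of $T_z$. Hence the length of $T_z$, as a linear function, is itself a term of the output. By Proposition 2.3, $T_z$ lies in $G$, encodes $z$, and has length $B=\mathrm{opt}(C)$ in $C$.

*Step 2: splitting the term.* This term contains $R$ selectors. Follow a derivation of it down from the output, moving at each sum node to a summand with at least half of the current selectors. Stop at the first node $g$ whose term $A$ has at most $2R/3$ selectors. Then $A$ has more than $R/3$ selectors. Let $I$ be the set of their stages, and write the length of $T_z$ as $A+D$. Replacing this part of the derivation shows that $A'+D$ is a term of the output for every term $A'$ of $g$. Assign the pair $(g,I)$ to $z$.

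*Step 3: few assignments share a pair.* Let $z$ and $z'$ both receive $(g,I)$, with decompositions $A+D$ and $A'+D'$. The functions $A+D'$ and $A'+D$ are terms of the output, so each has value at least $B$ at $C$. Their values add up to $2B$, so both equal $B$.

Let $z''$ agree with $z$ on $I$ and with $z'$ elsewhere. The term $A+D'$ involves only edges of $G$, and its selectors have the values prescribed by $z''$. Therefore it also has value $B$ at $C^{z''}$. The recursion is correct on this matrix, so $\mathrm{opt}(C^{z''})\le B$. By Proposition 2.3, $z''$ satisfies $\Phi$.

It follows that $z$ and $z'$ give the same word to every edge of $X$ that leaves $I$. There are at least $\alpha R/3$ such edges. So each pair $(g,I)$ is assigned to at most a fraction $2^{-\alpha\beta R/3}$ of the satisfying assignments. As there are at most $2^R$ sets $I$, the number of nodes is at least
$$2^{\alpha\beta R/3-R}=2^{\Omega(R\log R)}=2^{\Omega(\sqrt{n\log n})}.\qquad∎$$

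## 3 A Matching Exponential Neighborhood.

**3.1** The *nesting graph* of a tour has the edges of the tour as its vertices. Two of them are adjacent if they are consecutive on the tour or nested. Call the tour *reduced* if its nesting graph is outerplanar.

**Proposition 3.1.** *Every RS-matrix has a reduced optimal tour.*

*Proof.* Among the optimal tours, choose one that minimizes the sum of $(b-a)^2$ over its edges $(a,b)$. Unnesting strictly decreases this sum and does not increase the length. So no nonempty sequence of unnestings leads to a tour.

Suppose that four distinct edges $e,f,e',f'$ occur in this cyclic order, and that both $\{e,e'\}$ and $\{f,f'\}$ are nested. Unnesting $e,e'$ does not give a tour. It therefore gives two cycles, one containing $f$ and the other containing $f'$, where a doubled edge counts as a cycle. Unnesting $f,f'$ then merges these cycles into a tour, a contradiction. So the nesting graph is a cycle with non-crossing chords. ∎

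Fix a reduced tour $T$. For $0\le p<n$, let $\nu(p)$ be the least $q>p$ such that at most two edges $(a,b)$ of $T$ have $a\le p$ and $b>q$. Put $\nu(-1)=0$ and $\nu(n)=n$. The function $\nu$ is nondecreasing, and $\nu(0)=1$.

**Proposition 3.2.** *If $0\le p\le n$ and $\nu(p-1)\le q\le\nu(p)$, then all but at most eight edges $(a,b)$ of $T$ satisfy $a\le p\Leftrightarrow b\le q$.*

*Proof.* Among the edges with $a\le p$ and $b>q$, at most two start at $p$. At most two start earlier, by the definition of $\nu(p-1)$.

Among the edges with $a>p$ and $b\le q$, at most two end at $\nu(p)$. The others lie strictly between $p$ and $\nu(p)$. If there is such an edge, then the minimality of $\nu(p)$ gives three edges from $[1,p]$ to $[\nu(p),n]$. Each of these is nested with every edge strictly between $p$ and $\nu(p)$. An outerplanar graph contains no $K_{3,3}$, so there are at most two edges of the latter kind. ∎

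**3.2** Put $\lambda=\lceil\sqrt{n\log n}\,\rceil$ and $\rho=\lfloor n/\lambda\rfloor+1$, so that $n^\rho=2^{O(\lambda)}$. Let $F$ be an edge set that forms vertex-disjoint paths. Its *profile* consists of the degrees of all cities and the pairing of the cities of degree one by the paths.

**Definition 3.1.** *A profile is simple if there are a union $S$ of at most $\rho$ intervals, two disjoint intervals $J,J'$ of at most $\lambda$ cities each, and a set $Z$ of at most $16\rho$ cities, such that the following hold.*

*(i) Outside $J\cup J'\cup Z$, the cities in $S$ have degree 2 and all others have degree 0.*

*(ii) The pairs that avoid $Z$ can be coloured with three colours so that, within each colour, the pairs inside $J$ do not interleave, the pairs inside $J'$ do not interleave, and the pairs between $J$ and $J'$ preserve or reverse cyclic order.*

There are $2^{O(\lambda)}$ simple profiles, and they can be listed in $2^{O(\lambda)}$ time. Indeed, there are $n^{O(\rho)}$ choices for $S,J,J',Z$ and for the degrees and partners of the cities in $Z$. For each remaining city of $J\cup J'$ we record its degree. If the degree is one, we also record its colour and whether its partner is earlier in the same interval, later in the same interval, or in the other interval. The pairs inside an interval are then determined as matching brackets. For the pairs between the intervals there are at most $2\lambda$ choices per colour.

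The next proof adapts the layering of graphs without nested edges from Heath and Rosenberg [8]. The use of non-crossing pairings is familiar from algorithms for planar graphs [7].

**Proposition 3.3.** *Every reduced tour $T$ can be built from the empty set by adding at most two edges at a time, so that every intermediate set $F\ne T$ has a simple profile.*

*Proof.* Put $p_0=0$ and $p_k=\nu(p_{k-1})$, until $n$ is reached. *Layer* $k$ is the interval $(p_{k-1},p_k]$. It is *thin* if it has at most $\lambda$ cities, and *thick* otherwise. Layer 1 is thin. A *block* consists of a thin layer and the maximal run of thick layers directly after it, so it has at most $\rho$ layers. We process the blocks in order.

For a block with layers $\ell,\dots,\ell'$ we use pointers $q_\ell,\dots,q_{\ell'}$, initially $q_k=p_{k-1}$, and maintain
$$\nu(q_{k-1}-1)\le q_k\le\nu(q_{k-1})\qquad(\ell<k\le\ell'). \tag{3}$$
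One step increases $q_k$ by one, for the largest $k>\ell$ with $q_k<\nu(q_{k-1})$. If there is no such $k$, the step increases $q_\ell$, unless $q_\ell=p_\ell$, in which case the block is finished. Just before a pointer $q_k$ with $k<\ell'$ moves, we have $q_{k+1}=\nu(q_k)$, so (3) is preserved. Throughout, $p_{k-1}\le q_k\le p_k$, and at the end $q_k=p_k$ for all $k$.

At any moment let
$$S=[1,q_\ell]\cup\bigcup_{\ell<k\le\ell'}(p_{k-1},q_k],$$
and let $F$ consist of the edges of $T$ that start in $S$. The set $S$ grows from $[1,p_{\ell-1}]$ to $[1,p_{\ell'}]$ one city at a time, so $F$ grows by at most two edges at a time. It remains to check Definition 3.1 when $F\ne T$.

*Condition (i).* Put $q_{\ell'+1}=\nu(q_{\ell'})$, $J=(q_\ell,p_\ell]$ and $J'=(p_{\ell'},q_{\ell'+1}]$. Each of $J,J'$ is disjoint from $S$, and is empty or contained in a thin layer. Moreover,
$$S':=S\cup J\cup J'=[1,q_{\ell+1}]\cup\bigcup_{\ell<k\le\ell'}(p_k,q_{k+1}].$$
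Apply Proposition 3.2 to the pairs $(q_k,q_{k+1})$ for $\ell\le k\le\ell'$, and to the pairs $(p_{k-1},p_k)$ for $\ell<k\le\ell'$. It follows that all but at most $16\rho$ edges $(a,b)$ of $T$ satisfy $a\in S\Leftrightarrow b\in S'$. Let $Z$ be the set of cities at which the exceptional edges end.

For a city $v\notin Z$, an edge starting at $v$ lies in $F$ exactly if $v\in S$, and an edge ending at $v$ lies in $F$ exactly if $v\in S'$. This gives (i).

*Condition (ii).* Call two paths of $F$ adjacent if an edge of one is nested with an edge of the other. The resulting graph is a minor of the nesting graph, so it is outerplanar and has a proper colouring with three colours. Give each pair the colour of its path.

We draw $F$ in polar coordinates. City $v$ is placed at radius $v$ and angle $0$. Edge $(a,b)$ is the arc with radius $a+(b-a)\theta/2\pi$ at angle $\theta$, for $0\le\theta\le2\pi$. Two arcs meet away from the cities only if the edges are nested. So paths of the same colour are drawn disjointly.

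If $J\neq\emptyset$, consider the closed region with radius between $\min J-\frac14$ and $\max J+\frac14$ and with $0\le\theta\le\varepsilon$. No edge of $F$ starts in $J$. Hence, for small $\varepsilon$, this topological disc meets the drawing only in cities of $J$, and these lie on its boundary in their natural order. There is a disjoint disc of the same kind for $J'$.

Disjoint curves that avoid the interior of a disc cannot join interleaving pairs of its boundary points. Disjoint curves that join the two boundaries of an annulus meet them in the same cyclic order, up to orientation. This gives (ii). ∎

**Proposition 3.4.** *The RS-TSP is solved by a $(\min,+)$ recursion of size $2^{O(\sqrt{n\log n})}$. The recursion can be constructed, and an optimal tour found, with $2^{O(\sqrt{n\log n})}$ operations.*

*Proof.* Let $\mathcal H_n$ be the set of all tours that can be built as in Proposition 3.3. By Propositions 3.1 and 3.3, it contains an optimal tour for every RS-matrix.

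Suppose that a set $E$ of one or two edges is added to a system of paths. The old profile and $E$ determine whether the result is a system of paths, a tour, or neither. In the first case they also determine the new profile. Put $f(\emptyset)=0$, and for every other simple profile $P$ put
$$f(P)=\min\Bigl\{f(P')+\sum_{(a,b)\in E}c_{ab}\Bigr\},$$
where the minimum is over the simple profiles $P'$ and the sets $E$ that turn $P'$ into $P$. Unreachable profiles are discarded. The recursion is acyclic, because the degree sum increases. A last minimum, over the pairs $(P',E)$ that give a tour, yields the length of a shortest tour in $\mathcal H_n$. There are $2^{O(\lambda)}n^4$ transitions, and backtracking recovers the tour. ∎

## 4 TSP with Strong Relaxed Supnick Matrices.

**4.1** Condition (1) makes the values of $\Delta$ decrease rapidly along the matrix. Nevertheless, the zero entries of a nonnegative strong RS-matrix can form any graph without nested edges.

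**Proposition 4.1.** *Let $G$ be a graph on $[1,n]$ without nested edges. In polynomial time one can compute a strong RS-matrix with nonnegative integer entries such that, for $a<b$, $c_{ab}=0$ if and only if $(a,b)\in G$.*

*Proof.* For $0\le p,q\le n$ consider the quadrants
$$Q^+_{pq}=\{(a,b):a\le p,\ b>q\},\qquad Q^-_{pq}=\{(a,b):a>p,\ b\le q\},$$
and give both the weight $\omega_p=(2n^2)^{n-p}$. Call a quadrant *free* if it contains no edge of $G$. An edge in $Q^+_{pq}$ and an edge in $Q^-_{pq}$ would be nested, so at least one of these two quadrants is free.

Put $\sigma_a=1$ if no edge starts at $a$, and $\tau_b=1$ if no edge ends at $b$. Otherwise these numbers are $0$. For $a<b$, let $c_{ab}$ be $\sigma_a+\tau_b$ plus the total weight of the free quadrants that contain $(a,b)$. The entries have $O(n\log n)$ bits.

In $\Delta(i,j,k,l)$ the numbers $\sigma$ and $\tau$ cancel. A free quadrant $Q^\pm_{pq}$ contributes $\omega_p$ if $i\le p<j$ and $k\le q<l$, and contributes $0$ otherwise. Hence
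$$\omega_i\le\Delta(i,j,k,l)\le 2n^2\omega_i .$$
Since $\omega_i\ge2n^2\omega_j$ for $i<j$, the matrix is a strong RS-matrix.

Clearly $c_{ab}=0$ on the edges of $G$. Conversely, let $c_{ab}=0$. Neither $Q^+_{a,b-1}$ nor $Q^-_{a-1,b}$ is free, so there are edges $(a_1,b_1)$ and $(a_2,b_2)$ with $a_1\le a\le a_2$ and $b_2\le b\le b_1$. They are not nested, so $b_1=b_2=b$ or $a_1=a_2=a$.

In the first case we are done unless $a_1<a<a_2$. Since $\sigma_a=0$, there is an edge $(a,b')$. It is nested with $(a_1,b)$ if $b'<b$, and with $(a_2,b)$ if $b'>b$. So $b'=b$. The second case is symmetric and uses $\tau_b=0$. ∎

**Corollary 4.1.** *The TSP with strong RS-matrices is NP-hard, also for metric instances.*

*Proof.* The Hamiltonian cycle problem is NP-hard for finite induced subgraphs of the square grid [9]. (To our recollection, grid graphs are also the starting point of [6].) Number the vertices $(x,y)$ by increasing $x+y$, breaking ties by increasing $x$. Every edge leads from one diagonal to the next and increases $x$ by $0$ or $1$, so no two edges are nested.

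The matrix of Proposition 4.1 has a tour of length zero exactly if the graph is Hamiltonian. Adding a large constant to all off-diagonal entries makes the matrix metric and does not change $\Delta$. ∎

**4.2** We now show that, unless P = NP, the large entries in this reduction cannot be avoided. We use the following consequence of the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof [1]. Given a weighted family $\mathcal P$ of perfect matchings on $t$ points, one can select at most $2^t$ members in time $|\mathcal P|\,2^{O(t)}$ with the following property. For every perfect matching $Q$, the least weight of a member that forms a single cycle with $Q$ is the same in the selection as in $\mathcal P$.

**Proposition 4.2.** *Let $k\ge1$, and let $C$ be a symmetric matrix with $c_{ab}=\sigma_a+\tau_b$ for all $k<a<b$, where the numbers $\sigma_a,\tau_b$ are given. Then an optimal tour can be found with $2^{O(k)}n^{O(1)}$ operations.*

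*Proof.* For $m<n$, a *partial tour* on $[1,m]$ is a partition of these cities into paths, possibly single cities. A city of degree $d$ has $2-d$ *free ends*, so each path has two. The *type* of a partial tour consists of $m$, the number $h$ of paths, and the degrees of its cities $a\le k$. Its *weight* is its length plus $\sigma_a$ for each free end at a city $a>k$.

Put $j=\min\{h,2k\}$. Choose $j$ paths that include all those with a free end in $[1,k]$. Number their free ends $1,\dots,2j$, beginning with those in $[1,k]$ in increasing order of the cities. The chosen paths define a perfect matching $P$ on $[1,2j]$. The ends of the other paths receive the pairs of numbers $(2j+1,2j+2),\dots,(2h-1,2h)$.

A completion to a tour can be described by its edges among the cities $m+1,\dots,n$ and from these cities to the numbered ends. It can then be attached to any partial tour of the same type. The resulting length is the weight of that partial tour plus an amount that depends only on the type and the completion. Together with the pairs above $2j$, the completion induces a perfect matching $Q$ on $[1,2j]$. The result is a tour exactly if $P$ and $Q$ form a single cycle. So by [1], any family of partial tours of one type can be cut down to $2^{4k}$ members without increasing the length of the best tour that extends a member.

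Start from the partial tour on $\{1\}$. Repeatedly add the next city with zero, one or two edges, in all $O(n^2)$ ways, and cut down the family of each type. City $n$ closes a partial tour that has one path. There are at most $3^kn^2$ types, which gives the bound. ∎

**Proposition 4.3.** *Let $C$ be a strong RS-matrix with entries of absolute value at most $W$, and let $0<\varepsilon<1$. A tour of length at most $\mathrm{opt}(C)+\varepsilon W$ can be found with $(n/\varepsilon)^{O(1)}$ operations.*

*Proof.* The quantity $\Delta(i,j,k,l)$ is nonnegative, and it is additive when $[i,j]$ or $[k,l]$ is subdivided. Put $r_p=\Delta(p,p+1,p+2,n)$ for $1\le p\le n-3$. For $p\le n-4$, condition (1) gives
$$r_p\ge\Delta(p,p+1,p+2,p+3)\ge r_{p+1}.$$
For $p\le n-5$ it gives
$$\begin{aligned}r_p&\ge\Delta(p,p+1,p+2,p+3)+\Delta(p,p+1,p+3,p+4)\\&\ge r_{p+1}+\Delta(p+1,p+3,p+4,n)\ \ge\ 2r_{p+2}.\end{aligned}$$

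Let $k=2\lceil\log(4n^2/\varepsilon)\rceil$. Since $r_1\le4W$, we have $r_p\le\varepsilon W/n^2$ for all $p>k$. For $k<a<b$, replace $c_{ab}$ by $(c_{an}-c_{k+1,n})+c_{k+1,b}$. This changes nothing if $a=k+1$ or $b=n$. Otherwise it decreases the entry by
$$\Delta(k+1,a,b,n)\le\sum_{p>k}r_p\le\varepsilon W/n .$$
So every tour length decreases by an amount between $0$ and $\varepsilon W$. Apply Proposition 4.2 to the new matrix. ∎

**Corollary 4.2.** *For strong RS-matrices with integer entries of absolute value at most $W$, where $W\ge1$, the TSP can be solved in time $(nW)^{O(1)}$. For metric strong RS-matrices it has a fully polynomial approximation scheme.*

*Proof.* For the first statement take $\varepsilon=1/(2W)$. For the second, every tour of a metric instance is at least as long as the largest entry. ∎

## 5 Conclusions

For the relaxed Supnick condition, the best $(\min,+)$ recursion has size $2^{\Theta(\sqrt{n\log n})}$. In this model, no neighborhood that always contains an optimal tour can improve on $\mathcal H_n$ by more than a constant factor in the exponent. The additional five-point inequalities of [5] leave the problem NP-hard, but only in the weak sense unless P = NP.

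Our lower bound on recursions does not cover strong RS-matrices, because the weights of Section 2 need not decrease as (1) requires. It remains open whether this subclass admits a recursion of size $2^{O(\sqrt n)}$.
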